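# A short proof of strong uniform consistency for weighted averages of artificial data points

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider kernel weighted averages of artificial data points built from an i.i.d. sample, as they arise with censored or missing responses. The data points are linear combinations of functions that are monotone in an index $t$ and Lipschitz in the point of estimation $x$. Under moment and smoothness conditions, and for suitable bandwidths $a_n$, Heuchenne (2008) showed that these averages converge almost surely at the rate $(na_n)^{-1/2}(\log n)^{1/2}$, uniformly in $t$ and in $x$ over a compact interval. We give a short, self-contained proof of this theorem. It rests on one family of brackets and on the inequality $e^{\min(y,1)}\le 1+y+y^2$. The probabilistic tools are Markov's inequality, the Borel–Cantelli lemma and the strong law of large numbers. The argument works under weaker conditions than the original one, and it also yields the companion theorem on the modulus of continuity.

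**KEY WORDS:** Bracketing; Incomplete data; Kernel estimation; Uniform rates.

## 1 Introduction

When a response is censored or missing, a common remedy is to replace it by an artificial data point with the same conditional mean; see Buckley and James (1979), Fan and Gijbels (1994) and Chu and Cheng (1995). Let $X$ be a real covariate and let $W=(Z,\Delta)$ consist of the recorded response and the indicator that it is complete. The artificial point $\Gamma_t(W|x)$ may depend on the point of estimation $x$, which ranges over a compact interval $R_X$. It may also depend on an index $t$, which ranges over an arbitrary interval $I$.

Given i.i.d. copies $(X_i,W_i)$ of $(X,W)$, a kernel $K$ and bandwidths $a_n>0$, put

$$\hat r_t(x)=\frac1{na_n}\sum_{i=1}^n K\Big(\frac{x-X_i}{a_n}\Big)\Gamma_t(W_i|x),\qquad r_t(x)=E[\Gamma_t(W|x)f(x|W)], \tag{1.1}$$

where $f(\cdot|w)$ is the density of $X$ given $W=w$. For $\Gamma_t\equiv1$, these are the kernel density estimator $\hat f_X$ and the density $f_X$ of $X$. The weighted average and its target are

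$$\hat m_t(x)=\frac{\hat r_t(x)}{\hat f_X(x)},\qquad m_t(x)=\frac{r_t(x)}{f_X(x)}=E[\Gamma_t(W|x)\,|\,X=x]. \tag{1.2}$$

Write $\Psi_n=na_n/\log n$. The main result of Heuchenne (2008, Theorem 3.3) is that $\hat r_t-r_t$ is $O(\Psi_n^{-1/2})$ a.s., uniformly in $x$ and $t$, and that the same holds for $\hat m_t-m_t$ if $f_X$ is bounded away from zero. Its conditions are recalled in Section 2 and Corollary 3.4. They concern monotonicity in $t$, Lipschitz continuity in $x$, moments, the smoothness of $f(\cdot|w)$ and $K$, and the bandwidth.

The only proof we know of this theorem is the original one, which extends that of Härdle, Janssen and Serfling (1988). It discretizes four objects: the point $x$, the index $t$, the ends of the kernel window, and the kernel itself. It then combines two sixth-moment estimates, a truncation with a correction of the mean, and Bernstein's inequality. The scheme is run a second time for the modulus of continuity.

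Three other methods give neighbouring results.

- Hansen (2008), Kristensen (2009) and Matsuoka and Torrent (2026) treat dependent data by truncation, a grid and an exponential inequality. The last two papers allow a parameter, but require at least Lipschitz dependence on it. This excludes indicators such as $\mathbf 1(Z\le t)$.
- Einmahl and Mason (2005) obtain rates that are also uniform in the bandwidth, for data points of the form $c(x)\varphi(W)+d(x)$. They use Talagrand's inequality and a moment bound based on entropy. Their Remark 3 notes, for densities, that polynomial bracketing numbers would serve as well.
- Portier (2026) avoids chaining by a symmetrization argument. It applies to bounded classes with polynomial subgraph shatter coefficients, and neither property is assumed here.

Our proof is based on two observations. First, the number of brackets enters only through its logarithm, so we can bracket the whole product of kernel and data point to within $O(1/n)$ in $L_2$. At that scale the crudest bounds suffice. The random Lipschitz constants go inside the brackets, and no oscillation term is left to estimate. Second, it is enough to cap the upper end of each bracket from above. The capped variable obeys an exponential bound centred at the *uncapped* mean and involving only a second moment. There is therefore no truncation bias, and no concentration inequality has to be imported.

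The ingredients are classical. The brackets combine the usual constructions for monotone and Lipschitz families (van der Vaart, 1998, Examples 19.6 and 19.7). One-sided truncation goes back at least to Fuk and Nagaev (1971). We take from Catoni (2012) the device of bounding the exponential of a capped variable by a quadratic, and of writing a sample mean as a capped mean plus a remainder. The remainder is bounded by a sample moment, as in Härdle, Janssen and Serfling (1988) and Heuchenne (2008). Our contribution is to arrange these ideas so that the other steps become unnecessary.

Section 2 gives examples and the assumptions. Section 3 states the consistency results, and Section 4 those on the modulus of continuity. All proofs are in the Appendix.

## 2 Examples and Assumptions

### Example 2.1 (Complete data)

The choice $\Gamma_t(W|x)=Z=Z_+-Z_-$ gives the estimator of Nadaraya (1964) and Watson (1964). Assumptions (B1) and (B4) below hold if $E|Z|^p<\infty$ for some $p>2$. The choice $\Gamma_t(W|x)=\mathbf 1(Z\le t)$ gives the estimator of Stone (1977). Here (B1) and (B4) hold with $p=\infty$, and (B5) holds if $Z$ has a bounded density.

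### Example 2.2 (Conditional distribution function with censored data)

Let the response be right censored and have conditional distribution function $F(t|x)$, Lipschitz in $x$ uniformly in $t$. Take $I=(-\infty,\tau]$ with $\sup_xF(\tau|x)<1$, and

$$\Gamma_t(W|x)=\mathbf 1(Z\le t)\Big\{\Delta+(1-\Delta)\frac{F(t|x)-F(Z|x)}{1-F(Z|x)}\Big\}.$$

This function takes values in $[0,1]$, is nondecreasing in $t$, and is uniformly Lipschitz in $x$. Hence (B1) and (B4) hold with $p=\infty$. It may jump in $t$, and its dependence on $x$ does not in general factor out.

We now list the assumptions. Norms $\|\cdot\|_p$ refer to the law of $(X,W)$, and $1/\infty=0$.

**(B1)** $\Gamma_t$ is a fixed finite linear combination of families $\gamma_t(w|x)$, measurable in $w$. Each family satisfies, for all $w$, all $x,y\in R_X$ and all $s\le t$ in $I$:

(i) $0\le\gamma_s(w|x)\le\gamma_t(w|x)$;

(ii) $|\gamma_t(w|x)-\gamma_t(w|y)|\le L_0(w|y)\,|x-y|$, where $\sup_yE[L_0(W|y)^2]<\infty$.

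**(B2)** On an open interval containing $R_X$, the densities $f(\cdot|w)$ are twice differentiable, and they and their second derivatives are bounded uniformly in $w$.

**(B3)** $K$ is symmetric and Lipschitz, has bounded support, and $\int K=1$.

**(B4)** For some $p\in(2,\infty]$, each family in (B1) has an envelope $G$ with $\|G\|_p<\infty$; that is, $\gamma_t(w|x)\le G(w)$ for all $t,x,w$.

**(B5)** For a given sequence $d_n>0$, each family in (B1) satisfies

$$\sup_{x\in R_X}\ \sup_{s,t\in I,\ |t-s|\le d_n}E[(\gamma_t(W|x)-\gamma_s(W|x))^2]=O(d_n).$$

In place of (B4), Heuchenne uses the following condition, in which $\gamma^*=\sup_{t\in I}\gamma_t$.

**(H)** For some $\lambda\in(2,\infty]$, each family in (B1) satisfies $\sup_xE[L_0(W|x)^6]<\infty$ and $\sup_xE[\gamma^*(W|x)^{6\lambda}]<\infty$. For $\lambda=\infty$, the last condition means that $\gamma^*$ is bounded.

In the numbering of Heuchenne (2008), (A8) contains (B1) and (H), (A7) contains (B2) (see Remark 3.6), and (A11) contains (B5). The kernels in Theorems 3.3 and 4.3 of that paper satisfy (B3), and the functions written there as $d_{tn}$ and $d_t$ are our $\hat r_t$ and $r_t$.

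## 3 Strong uniform consistency of the weighted average

We proceed in two steps, one probabilistic and one deterministic. Put $V=(X,W)$, $V_i=(X_i,W_i)$, $P\phi=E[\phi(V)]$ and $P_n\phi=n^{-1}\sum_{i=1}^n\phi(V_i)$. For square integrable functions $l\le u$, the *bracket* $[l,u]$ is the set of functions lying pointwise between them, and its *size* is $\|u-l\|_2$.

**Proposition 3.1** *Let $2<p\le\infty$, and let $v_n>0$ satisfy $v_n^{-1}=O((n/\log n)^{1-2/p})$. Let $\mathcal F_n$ be classes of measurable functions such that*

*(a) $|\phi|\le G$ for all $n$ and all $\phi\in\mathcal F_n$, where $\|G\|_p<\infty$;*

*(b) $\sup_{\phi\in\mathcal F_n}P\phi^2=O(v_n)$;*

*(c) for some fixed $A>0$, $\mathcal F_n$ is covered by $O(n^A)$ brackets whose sizes are uniformly $O(1/n)$.*

*Then*

$$\sup_{\phi\in\mathcal F_n}|P_n\phi-P\phi|=O\big((v_n\log n/n)^{1/2}\big)\quad a.s.$$

For a family $\gamma_t$ as in (B1), define

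$$\phi_{x,t}(V)=K\Big(\frac{x-X}{a_n}\Big)\gamma_t(W|x).$$

**Proposition 3.2** *Assume (B1), (B3), (B4) and $a_n^{-1}=O(n)$. Then $\{\phi_{x,t}:x\in R_X,\ t\in I\}$ is covered by $O(n^4)$ brackets whose sizes are uniformly $O(1/n)$.*

**Theorem 3.3** *Assume (B1)–(B4), $a_n\to0$ and $a_n^{-1}=O((n/\log n)^{1-2/p})$. Then*

$$\sup_{x\in R_X}\sup_{t\in I}|\hat r_t(x)-r_t(x)|=O(\Psi_n^{-1/2}+a_n^2)\quad a.s. \tag{3.1}$$

*If also $\inf_{R_X}f_X>0$ and $\Psi_n\to\infty$, then*

$$\sup_{x\in R_X}\sup_{t\in I}|\hat m_t(x)-m_t(x)|=O(\Psi_n^{-1/2}+a_n^2)\quad a.s. \tag{3.2}$$

The next statement has the conclusions of Heuchenne's main theorem under a subset of its hypotheses.

**Corollary 3.4 (Heuchenne, 2008, Theorem 3.3)** *Assume (B1)–(B3), (H), $na_n^{5/2}/\log n\to\infty$ and $na_n^4\to0$. Then the supremum in (3.1) is $O(\Psi_n^{-1/2})$ a.s. If $\inf_{R_X}f_X>0$, so is the supremum in (3.2).*

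**Remark 3.5 (conditions not used)** The original theorem also assumes that $E[\gamma_t(W|x)]$ is continuous in $t$, that $Z$ has a density, and that $a_n^{-5/2}\le(n/\log n)^{1-2/\lambda}$. None of these is needed. The proof of Corollary 3.4 shows that (H) gives (B4) with $p=6$. Its conclusions therefore hold whenever $c(\log n/n)^{2/3}\le a_n\le C(\log n/n)^{1/5}$ for some $c,C>0$. The lower bound on $a_n$ in Theorem 3.3 has the same form as that of Einmahl and Mason (2005).

**Remark 3.6 (endpoints)** Assumption (B2) requires smoothness slightly beyond $R_X$. This is also how (A7)(iv) is used in the original proof, where $f(\cdot|w)$ is expanded on both sides of every $x\in R_X$. Smoothness within $R_X$ alone would not suffice for either statement. If $X$ is uniform on $R_X=[0,1]$ and independent of $W$, then $\hat f_X(0)\to1/2$ in probability, whereas $f_X(0)=1$.

## 4 Modulus of continuity of the weighted average

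The same two propositions apply to increments in $t$, with a smaller $v_n$. For a function $g_t(x)$, put

$$\omega_n(g)=\sup_{x\in R_X}\ \sup_{s,t\in I,\ |t-s|\le d_n}|g_t(x)-g_s(x)|.$$

**Theorem 4.1** *Assume (B1)–(B5), $a_n\to0$, $d_n\to0$ and $(a_nd_n)^{-1}=O((n/\log n)^{1-2/p})$. Then*

$$\omega_n(\hat r-r)=O\big((\Psi_n^{-1/2}+a_n^2)\,d_n^{1/2}\big)\quad a.s.$$

*If $\inf_{R_X}f_X>0$, the same bound holds for $\omega_n(\hat m-m)$.*

**Corollary 4.2 (Heuchenne, 2008, Theorem 4.3)** *Assume (B1)–(B3), (B5) and (H). Suppose that (i) $d_n\to0$, (ii) $a_n^{-5/2}\le d_n^{1/2}(n/\log n)^{1-2/\lambda}$, (iii) $\log n/(na_nd_n)=O(1)$ and (iv) $na_n^4\to0$. Then $\omega_n(\hat r-r)=O(\Psi_n^{-1/2}d_n^{1/2})$ a.s. If $\inf_{R_X}f_X>0$, the same bound holds for $\omega_n(\hat m-m)$.*

**Remark 4.3 (conditions not used)** The original statement also assumes the first-moment condition (A11)(i) and $na_n^{5/2}d_n^{-1/2}/\log n\to\infty$, and, for the ratio, $na_n^{5/2}/\log n\to\infty$. We do not use them.

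## Appendix: Proofs of the results

Throughout, $n$ is large and constants do not depend on $n,x,s,t$. Envelopes and ends of brackets may be infinite on a null set. The length of $R_X$ is denoted by $\ell$.

**Proof of Proposition 3.1.** After multiplying the functions and $v_n$ by constants, we may assume that $\|G\|_p\le1$ and $v_n\ge(\log n/n)^{1-2/p}$. Put $\theta=(\log n/(nv_n))^{1/2}$, so that

$$n\theta^2v_n=\log n,\qquad \theta\le(\log n/n)^{1/p}\le1.$$

If $\phi\in\mathcal F_n$ lies in the bracket $[l,u]$, then

$$\theta\phi=\min(\theta\phi,1)+(\theta\phi-1)_+\le\min(\theta u,1)+(\theta G-1)_+.$$

Summing over the sample gives

$$n\theta(P_n\phi-P\phi)\le S_n(u)+\sum_{i=1}^n(\theta G(V_i)-1)_++n\theta P(u-\phi)+n\theta^2Pu^2, \tag{A.1}$$

where

$$S_n(u)=\sum_{i=1}^n\big\{\min(\theta u(V_i),1)-\theta Pu-\theta^2Pu^2\big\}.$$

We show that each term on the right of (A.1) is at most $O(\log n)$ a.s., uniformly in $\phi$.

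For the first term we use

$$e^{\min(y,1)}\le1+y+y^2,\qquad y\in\mathbb R. \tag{A.2}$$

Indeed, $e^y\le1+y+y^2/2$ for $y\le0$, $e^y\le1+y+(e-2)y^2$ for $0\le y\le1$, and $e<3$ settles the case $y\ge1$. By (A.2),

$$E\,e^{\min(\theta u(V),1)}\le1+\theta Pu+\theta^2Pu^2\le e^{\theta Pu+\theta^2Pu^2},$$

so $E\,e^{S_n(u)}\le1$ by independence. By Markov's inequality, the probability that $S_n(u)>(A+2)\log n$ for at least one of the $O(n^A)$ brackets is $O(n^{-2})$. By the Borel–Cantelli lemma, this a.s. happens for only finitely many $n$.

The second term is zero a.s. if $p=\infty$. If $p<\infty$, it is at most $n\theta^pP_nG^p\le(\log n)P_nG^p$, which is $O(\log n)$ a.s. by the strong law of large numbers.

The third term is at most $n\|u-l\|_2=O(1)$. The fourth is $O(\log n)$, because $Pu^2\le2P\phi^2+2\|u-l\|_2^2=O(v_n+n^{-2})=O(v_n)$.

Dividing (A.1) by $n\theta$ gives the required upper bound, since $\log n/(n\theta)=(v_n\log n/n)^{1/2}$. The lower bound follows by applying this to $-\mathcal F_n$, with the brackets $[-u,-l]$. $\square$

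**Proof of Proposition 3.2.** Choose $O(n^2)$ points $y\in R_X$ such that every $x\in R_X$ is within $n^{-2}$ of one of them. For each such $y$, partition $I$ into the $O(n^2)$ sets

$$T=\{t\in I:\ k\le n^2E[\gamma_t(W|y)^2]<k+1\},\qquad k=0,1,\dots,\lfloor n^2PG^2\rfloor.$$

For nonempty $T$, let $\underline\gamma=\inf_{t\in T}\gamma_t(\cdot|y)$ and $\overline\gamma=\sup_{t\in T}\gamma_t(\cdot|y)$. By (B1)(i), each is the pointwise limit of $\gamma_t(\cdot|y)$ along a monotone sequence in $T$. Both are therefore measurable and, by dominated convergence, have second moments in $[k/n^2,(k+1)/n^2]$. Since $0\le\underline\gamma\le\overline\gamma$,

$$P(\overline\gamma-\underline\gamma)^2\le P\overline\gamma^{\,2}-P\underline\gamma^2\le n^{-2}.$$

Let $C_K$ bound both $|K|$ and its Lipschitz constant, and put $g(V)=K((y-X)/a_n)\,\underline\gamma(W)$. Take $|x-y|\le n^{-2}$ and $t\in T$. In $\phi_{x,t}$, replace $x$ by $y$ first in the kernel and then in $\gamma_t$, and finally replace $\gamma_t(\cdot|y)$ by $\underline\gamma$. This gives

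$$|\phi_{x,t}-g|\le D:=C_K\Big\{\frac{G}{n^2a_n}+\frac{L_0(\cdot|y)}{n^2}+\overline\gamma-\underline\gamma\Big\},$$

and $\|D\|_2=O(1/n)$ uniformly in $(y,T)$. The brackets $[g-D,g+D]$, one for each of the $O(n^4)$ pairs $(y,T)$, cover the class. $\square$

**Proof of Theorem 3.3.** Let $b$ be a square integrable function of $W$ and let $x\in R_X$. Conditioning on $W$ and using (B2) and (B3), we get

$$E\Big[b(W)^2K^2\Big(\frac{x-X}{a_n}\Big)\Big]=a_nE\Big[b(W)^2\int K^2(z)f(x-a_nz|W)\,dz\Big]\le Ca_n\|b\|_2^2. \tag{A.3}$$

Since $\int K=1$ and $\int zK(z)\,dz=0$, Taylor's formula also gives

$$\begin{aligned}&\Big|\frac1{a_n}E\Big[b(W)K\Big(\frac{x-X}{a_n}\Big)\Big]-E[b(W)f(x|W)]\Big|\\&\qquad=\Big|E\Big[b(W)\int K(z)\{f(x-a_nz|W)-f(x|W)\}\,dz\Big]\Big|\le Ca_n^2\|b\|_2.\end{aligned} \tag{A.4}$$

By linearity, it suffices to prove (3.1) for $\Gamma_t=\gamma_t$. Then $\hat r_t(x)=a_n^{-1}P_n\phi_{x,t}$. Take $b=\gamma_t(\cdot|x)$, so that $\|b\|_2\le\|G\|_2$. Proposition 3.1 applies to the class $\{\phi_{x,t}\}$ with $v_n=a_n$: (a) holds with the envelope $C_KG$, (b) is (A.3), and (c) is Proposition 3.2. Hence, uniformly in $x$ and $t$,

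$$\hat r_t(x)-a_n^{-1}P\phi_{x,t}=O(\Psi_n^{-1/2})\quad a.s.$$

By (A.4), $a_n^{-1}P\phi_{x,t}-r_t(x)=O(a_n^2)$ uniformly. This proves (3.1).

For (3.2), write

$$\hat m_t-m_t=\frac{(\hat r_t-r_t)-m_t(\hat f_X-f_X)}{\hat f_X}. \tag{A.5}$$

By (3.1) with $\Gamma_t\equiv1$, $\sup_{R_X}|\hat f_X-f_X|=O(\Psi_n^{-1/2}+a_n^2)=o(1)$ a.s. The denominator is therefore eventually bounded away from zero. The function $m_t(x)$ is bounded by (B2), (B4) and $\inf_{R_X}f_X>0$, so (3.2) follows. $\square$

**Proof of Corollary 3.4.** Fix $x_0\in R_X$. By (B1)(ii), $G=\gamma^*(\cdot|x_0)+\ell L_0(\cdot|x_0)$ is an envelope, and $\|G\|_6<\infty$ by (H). Thus (B4) holds with $p=6$.

We have $a_n^{-1}=o((n/\log n)^{2/5})$ and $2/5<1-2/6$, so the lower bound on $a_n$ in Theorem 3.3 holds and $\Psi_n\to\infty$. Finally, $na_n^4\to0$ gives $a_n\to0$ and $a_n^2=o(n^{-1/2})=o(\Psi_n^{-1/2})$. Theorem 3.3 now gives both conclusions. $\square$

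**Proof of Theorem 4.1.** For the first claim we may again take $\Gamma_t=\gamma_t$. Let

$$\mathcal F_n=\{\phi_{x,t}-\phi_{x,s}:\ x\in R_X,\ s,t\in I,\ |t-s|\le d_n\}.$$

This class has the envelope $C_KG$. It is covered by the $O(n^8)$ brackets $[l-u',u-l']$ of size $O(1/n)$, where $[l,u]$ and $[l',u']$ come from Proposition 3.2.

By (B5), $b=\gamma_t(\cdot|x)-\gamma_s(\cdot|x)$ satisfies $\|b\|_2=O(d_n^{1/2})$. By (A.3), Proposition 3.1 therefore applies with $v_n=a_nd_n$. After division by $a_n$, it bounds the random part of the increments by $O(\Psi_n^{-1/2}d_n^{1/2})$ a.s. By (A.4), their bias is $O(a_n^2d_n^{1/2})$. This proves the first claim.

The hypotheses imply those of Theorem 3.3, including $\Psi_n\to\infty$, since $\Psi_n^{-1}=O(d_n)$. Also, $\omega_n(m)=O(d_n^{1/2})$ by (B2), (B5) and $\inf_{R_X}f_X>0$. Taking increments in $t$ in (A.5) gives the second claim. $\square$

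**Proof of Corollary 4.2.** As before, (iv) gives $a_n\to0$ and $a_n^2=o(\Psi_n^{-1/2})$. It remains to check (B4) and the lower bound on $a_nd_n$ in Theorem 4.1, which we do with $p=\lambda$. If $\lambda=\infty$, they follow at once from (H) and (iii).

Let $\lambda<\infty$. Squaring (ii) and using (iv), we get

$$(a_nd_n)^{-1}\le a_n^4(n/\log n)^{2-4/\lambda}=O\big((n/\log n)^{1-2/\lambda}\big).$$

For (B4), let $J_N$ be the set of midpoints of the $N$ equal subintervals of $R_X$. By (B1)(ii), the measurable function

$$G=\inf_{N\ge1}\ \max_{y\in J_N}\{\gamma^*(\cdot|y)+\ell N^{-1}L_0(\cdot|y)\}$$

is an envelope. For $z\ge1$, take $N=\lceil z^\lambda\rceil$. Markov's inequality and (H) give

$$\Pr(G(W)>2z)\le CN\{z^{-6\lambda}+(Nz)^{-6}\}=O(z^{-5\lambda}).$$

Hence $\|G\|_\lambda<\infty$, and Theorem 4.1 applies. $\square$

## References

- Buckley, J. and James, I. R. (1979). Linear regression with censored data. *Biometrika*, **66**, 429–436.
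- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*, **48**, 1148–1185.
- Chu, C. K. and Cheng, P. E. (1995). Nonparametric regression estimation with missing data. *J. Statist. Plann. Infer.*, **48**, 85–99.
- Einmahl, U. and Mason, D. M. (2005). Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.*, **33**, 1380–1403.
- Fan, J. and Gijbels, I. (1994). Censored regression: local linear approximations and their applications. *J. Amer. Statist. Assoc.*, **89**, 560–570.
- Fuk, D. Kh. and Nagaev, S. V. (1971). Probability inequalities for sums of independent random variables. *Theory Probab. Appl.*, **16**, 643–660.
- Hansen, B. E. (2008). Uniform convergence rates for kernel estimation with dependent data. *Econometric Theory*, **24**, 726–748.
- Härdle, W., Janssen, P. and Serfling, R. (1988). Strong uniform consistency rates for estimators of conditional functionals. *Ann. Statist.*, **16**, 1428–1449.
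- Heuchenne, C. (2008). Strong uniform consistency results of the weighted average of conditional artificial data points. *J. Statist. Plann. Infer.*, **138**, 1496–1515. (Numbering follows the manuscript of August 24, 2007.)
- Kristensen, D. (2009). Uniform convergence rates of kernel estimators with heterogeneous dependent data. *Econometric Theory*, **25**, 1433–1445.
- Matsuoka, D. H. and Torrent, H. da S. (2026). Uniform convergence of kernel averages under fixed design with heterogeneous dependent data. arXiv:2603.04681.
- Nadaraya, E. A. (1964). On estimating regression. *Theory Probab. Appl.*, **9**, 141–142.
- Portier, F. (2026). A uniform relative deviation inequality for VC-subgraph classes. arXiv:2607.11719.
- Stone, C. J. (1977). Consistent nonparametric regression. *Ann. Statist.*, **5**, 595–645.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press, Cambridge.
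- Watson, G. S. (1964). Smooth regression analysis. *Sankhyā Ser. A*, **26**, 359–372.
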